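# The Access Cost of Secure Partial Repair in Wireless Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial repair, caching nodes restore their erased packets over a broadcast channel that an eavesdropper overhears. We study how many packets must be read or rewritten per lost packet. We consider $(n,k)$-MDS array codes of rate at least $1/2$ with an unbounded number of packets per node. Packets are read whole, and each is lost independently with probability $p$, where $\theta=pn/(n-k)\le 1/2$. Without a secrecy constraint, the least cost over all codes, linear or not, is
$$\min\{k+1,\ \log_{n/k}(1/\theta)\}$$
up to an absolute constant factor. For linear schemes that attain the strong secrecy capacity, it is $\min\{n,1/p\}$, again up to an absolute constant factor. Both formulas are asymptotically exact in their extreme regimes. In particular, when $np$ is large, a capacity-achieving linear scheme must access almost every stored packet. For small $\theta$, the logarithmic cost returns, up to a constant factor, once the leakage may exceed its minimum by a fixed percentage.

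## I. Introduction

A caching node often loses a few packets and keeps the rest. Gerami, Xiao, Salimi and Skoglund [1] studied the repair of such losses over a public broadcast channel and found the largest file that can be kept secret. They also gave a very cheap exact-repair code for $n=2k$, in which each lost packet costs one read and one write. That code requires aligned losses: all systematic nodes lose the same position, and so do all parity nodes. They asked for low-complexity, optimally secure, exact partial repair in a general setting.

We study this question for randomly placed losses, and measure complexity by the number of packets accessed. For the loss of a whole node, access is not an obstacle. With $r=n-k$ parity nodes, there are MDS codes that read only the $(n-1)/r$ packets per lost packet that the cut-set bound requires them to send [4], [5]. Scattered losses turn out to behave differently.

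As an example, let four nodes store two codewords $a$ and $b$ of a linear $(4,2)$-MDS code, with node $j$ holding $a_j$ and $b_j$. Suppose that $a_1$ and $b_2$ are lost. Broadcasting $a_3,a_4,b_3,b_4$ repairs both with four reads, but reveals everything. Instead, nodes 3 and 4 can broadcast $a_3+b_3$ and $a_4+b_4$. Everyone decodes $a+b$, node 1 subtracts $b_1$, and node 2 subtracts $a_2$. Only two packets leak, but six are read. We show that such extra reading is unavoidable for linear schemes, and that the gap can be exponential.

### A. Our Contributions

Under the assumptions in the abstract, we prove three results on the number of accesses per lost packet.

1. Without secrecy, the optimum is $\Theta(\min\{k+1,\log_{n/k}(1/\theta)\})$ (Theorem 1). For fixed $(n,k)$ it tends to $k+1$ as $p\to0$. Thus, for rare scattered losses, no MDS array code improves on Reed–Solomon repair, however many packets a node holds.
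2. For linear schemes at the secrecy capacity, the optimum is $\Theta(\min\{n,1/p\})$ (Theorem 2).
3. For linear schemes that leak $1+\delta$ times the minimum, with $\delta$ small and $\theta\le\delta^{10}$, the optimum lies between the orders $\min\{n,\frac{n}{r\delta}\ln\frac1\theta\}$ and $\min\{n,\frac{n}{r\delta^2}\ln\frac1\theta\}$ (Theorem 3).

Take the code rate and loss rate of the construction in [1], namely $n=2k$ and $p=1/k$. Repair alone then costs $(1+o(1))\log_2k$ accesses per lost packet. A linear scheme at the secrecy capacity must access more than 40% of all stored packets, which is more than $0.4k$ per lost packet. Any fixed percentage of additional leakage reduces this to $O(\log k)$.

### B. Related Works

The bandwidth of partial repair was studied in [2] and its secrecy in [1]. Mital et al. [3] found the storage–bandwidth tradeoff for functional partial repair. For whole-node failures, Ye and Barg [5] achieve optimal access for every number of failures and helpers. Lower bounds on access for whole-node repair are known under limited node size [6], [7] and at the minimum-bandwidth point [8].

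The closest earlier results concern locality. Rawat, Mazumdar and Vishwanath [9] study the joint repair of many erasures, and their rate bound corresponds to $n/r$ accesses per lost packet. Mazumdar, Chandar and Wornell [10] and Mazumdar [11] show that locality must be logarithmic in the inverse gap to erasure capacity. They assume that each symbol has its own small repair group. Here a constant fraction of all packets is repaired jointly, reads may be shared, and small repair groups need not exist.

Our main tool, Lemma 1, extracts a bound of that kind from joint repair by a change of measure. Its other two steps adapt the area argument for erasure channels [12] and a standard property of submodular functions [13]. We describe linear repair by dual codewords, as in [14]. Our constructions borrow local and global parities [15], a small dense set of symbols as in Raptor codes [16], cuckoo hashing [17] and coset coding [18].

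### C. Organization

Section II gives the model. Section III proves the lower bounds and deduces the three theorems. Section IV constructs the codes, and Section V concludes.

## II. Problem Formulation

Fix $n=k+r$ with $1\le r\le k$, and a loss probability $p>0$. Throughout,
$$\theta=\frac{pn}{r}\le\frac12,\qquad \lambda=\ln\frac1\theta,\qquad \nu=\ln\frac nk .$$
Note that $r/n\le\nu\le r/k\le 2r/n$. The letter $C$ denotes absolute constants.

Each node stores $t$ packets from a finite alphabet, and entropy is measured in packets. The positions form the set $\Omega=[n]\times[t]$. The content $X$ is uniform on an MDS array code: the packets of any $k$ nodes are independent and uniform, and they determine $X$.

The loss pattern $P\subseteq\Omega$ contains each position independently with probability $p$. It is public and independent of $X$. Its part in node $j$ is $P_j$.

A *repair procedure* for $P$ specifies an accessed set $S(P)\supseteq P$. The nodes read the packets in $S(P)\setminus P$ and then broadcast in a prescribed order, for any number of rounds. Each message is a function of the packets read by its sender and of earlier messages. From the same information, every node must finally compute its lost packets exactly. The transcript is denoted by $Y_P$.

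Reads by sick nodes are counted, and the packet is the unit of both loss and reading. The latter assumption is essential: if fractions of packets could be read, an optimal-access code could be used inside each row of packets.

A *scheme* is a sequence of codes with $t\to\infty$, together with repair procedures for a set $\mathcal G_t$ of patterns whose probability tends to one. The alphabet may depend on $t$. Terms $o(t)$ are uniform over $\mathcal G_t$, with all other parameters fixed. By shrinking $\mathcal G_t$, we assume that $|P_j|=pt+o(t)$ for all $j$.

A scheme is *linear* if packets are vectors in $\mathbb F^m$ and the code, messages and decoders are $\mathbb F$-linear. Dimensions are then divided by $m$, so that they too are measured in packets.

**Definition 1 (Access cost).** A scheme has access cost at most $\ell$ if $|S(P)|\le \ell pnt+o(t)$ for all $P\in\mathcal G_t$.

Since $|S(P)|\le nt$, we always take $\ell\le1/p$. We write $\beta=p\ell$ for the accessed fraction of the network and put $K=\ell r/n$, so that $\beta=K\theta$.

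When every node loses $pt$ packets, the minimum number of broadcast packets is $\Gamma=(k/r)pnt$ [2], and the strong secrecy capacity is $kt-\Gamma$ [1]. These values serve only as a benchmark.

**Definition 2 (Secrecy overhead).** A scheme has secrecy overhead at most $\delta\ge0$ if there is a file $U$, a function of $X$, such that
$$H(U)\ge kt-(1+\delta)\Gamma-o(t),\qquad I(U;Y_P)=0\quad\text{for all }P\in\mathcal G_t .$$

Overhead zero means that the secrecy capacity is attained up to $o(t)$. Since $H(U)+H(Y_P)=H(U,Y_P)\le kt$, overhead at most $\delta$ implies
$$H(Y_P)\le(1+\delta)\Gamma+o(t).\tag{1}$$

Let $\ell^*$ be the infimum of the access cost over all schemes. Let $\ell^*_\delta$ be the infimum over linear schemes with secrecy overhead at most $\delta$.

We use the following Chernoff bound [19]. If $B$ is binomial or hypergeometric with mean at least $\mu\ge a$, then
$$\Pr[B\le a]\le e^{-(\mu-a)^2/(2\mu)}.\tag{2}$$

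## III. Access Cost of Partial Repair

### A. A General Inequality

For $\psi:2^\Omega\to\mathbb R$, put $\partial_x(Z)=\psi(Z\cup\{x\})-\psi(Z\setminus\{x\})$. Call $\psi$ *admissible* if $\psi(\emptyset)=0$ and every $\partial_x$ takes values in $[0,1]$ and is nondecreasing in $Z$. The last condition is supermodularity.

Let $\Omega_z$ be the union of a random set of whole nodes, each included independently with probability $z$. Let $h$ be the binary entropy in nats.

**Lemma 1.** Consider a scheme with access cost at most $\ell$. Let $\kappa,\tau,z\in(0,1]$ and $\Phi\ge0$ be constants. Suppose that for each $t$ there is an admissible $\psi$ such that

1. for every $P\in\mathcal G_t$, at least $\kappa pnt-o(t)$ positions $x\in P$ satisfy $\partial_x(S(P))\ge\tau$;
2. $\mathbb E\,\psi(\Omega_z)\le\Phi t$.

Then $u=e^{-h(\kappa)/\kappa}z^{\ell/\kappa}$ satisfies
$$u\le\beta\ln\frac e\beta+\Big(\frac1\tau-1\Big)\beta\ln\frac1u+\frac{\ell\Phi}{\kappa\tau n}.\tag{3}$$

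*Proof.* We may assume $u>\beta$, since otherwise (3) is immediate. Draw $P$ conditioned on $\mathcal G_t$ and write $S=S(P)$. Independently, let $Z_\zeta$ contain each position of $\Omega$ independently with probability $\zeta$. Define
$$u(\zeta)=e^{-h(\kappa)/\kappa}\zeta^{\ell/\kappa},\qquad A(Z)=\{x\in Z:\partial_x(Z)\ge\tau\}.$$

*Step 1: the set $A(Z_\zeta\cup S)$ is large.* For fixed $P$ and $Z\supseteq S$,
$$\Pr[Z_\zeta\cup S=Z]=\zeta^{-|S|}\Pr[Z_\zeta=Z].$$
For such $Z$, condition 1 and supermodularity give $|P\cap A(Z)|\ge\kappa pnt-o(t)$.

Now fix a set $A$ of size at most $vnt$. A uniform $i$-subset of $\Omega$ has at least $i'$ elements in $A$ with probability at most $\binom{i}{i'}v^{i'}$. Apply this with $i=pnt+o(t)$ and $i'=\kappa pnt-o(t)$, and sum over all $Z$ with $|A(Z)|\le vnt$. Conditioning on $\mathcal G_t$ costs a factor $1+o(1)$, so
$$\Pr\big[|A(Z_\zeta\cup S)|\le vnt\big]\le\big(\zeta^{-\ell}e^{h(\kappa)}v^\kappa\big)^{pnt}e^{o(t)}=\Big(\frac v{u(\zeta)}\Big)^{\kappa pnt}e^{o(t)}.$$
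This tends to zero for every $0<v<u(\zeta)$. Hence $\mathbb E|A(Z_\zeta\cup S)|\ge u(\zeta)nt-o(t)$.

*Step 2: integration.* Let $F(\zeta)=\mathbb E\,\psi(Z_\zeta\cup S)$. The value $\partial_x(Z)$ does not depend on whether $x\in Z$. Therefore
$$F'(\zeta)=\mathbb E\sum_{x\notin S}\partial_x(Z_\zeta\cup S)=\frac1\zeta\,\mathbb E\sum_{x\in Z_\zeta\setminus S}\partial_x(Z_\zeta\cup S)\ge\frac\tau\zeta\big(u(\zeta)-\beta\big)nt-o(t).$$
Both $F$ and $F'$ are nonnegative, and $d\zeta/\zeta=(\kappa/\ell)\,du(\zeta)/u(\zeta)$. Integrate from the point where $u(\zeta)=\beta$ up to $z$. Fatou's lemma gives
$$\liminf_{t\to\infty}\frac{F(z)}{nt}\ge\frac{\kappa\tau}{\ell}\Big(u-\beta-\beta\ln\frac u\beta\Big).\tag{4}$$

*Step 3: comparison with whole nodes.* Let $x_1,\dots,x_t$ be the positions of one node, and let $T$ be a set of positions outside it. For every subset $T'$ of that node, supermodularity gives
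$$\psi(T\cup T')\le\psi(T)+\sum_{x_i\in T'}\partial_{x_i}(T\cup\{x_1,\dots,x_{i-1}\}).$$
If $T'$ contains each $x_i$ with probability $z$, the mean of the right side telescopes to
$$(1-z)\psi(T)+z\,\psi(T\cup\{x_1,\dots,x_t\}).$$
Applying this to one node after another yields $\mathbb E\psi(Z_z)\le\mathbb E\psi(\Omega_z)\le\Phi t$. Since all marginals are at most one,
$$F(z)\le\Phi t+(1-z)\beta nt+o(t).$$
Finally, $1-z\le\ln(1/z)\le(\kappa/\ell)\ln(1/u)$. Combining these bounds with (4) gives (3). ∎

### B. Repair Without Secrecy

Put $\Lambda=\min\{k+1,\lambda/\nu\}$.

#### 1) Lower Bound

**Lemma 2.** We have $\ell^*\ge\Lambda/72$. Along any sequence of parameters with $\lambda\to\infty$ and with $\lambda/r\to0$ or $\lambda/r\to\infty$, we have $\ell^*\ge(1-o(1))\Lambda$.

*Proof.* The function $\psi(Z)=|Z|-H(X_Z)$ is admissible. Each lost packet is determined by the packets read, so $\partial_x(S)=1$ for $x\in P$, and $\psi(S)\ge|P|$.

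The $k$ nodes containing the most positions of $S$ are independent, so $\psi(S)\le(r/n)|S|$. It follows that
$$K\ge1,\qquad \beta\ge\theta.\tag{5}$$

On a union of $i$ nodes, $\psi$ equals $t\max\{i-k,0\}$. We may thus take $\Phi=r\Pr[\mathrm{Bin}(n,1-z)<r]$. Lemma 1 with $\kappa=\tau=1$, together with (5), gives
$$z^\ell\le K\Big((1+\lambda)e^{-\lambda}+\Pr[\mathrm{Bin}(n,1-z)<r]\Big).\tag{6}$$

First take $z=(k/n)^{1+\xi}$ with $0<\xi\le1$. Since $(k/n)^\xi\le1-\xi r/n$, we have $n(1-z)\ge(1+\xi/2)r$. By (2), the probability in (6) is at most $e^{-\xi^2r/12}$. With $y=\ell\nu\ge K$, we obtain
$$(1+\xi)y+\ln(2y)\ge\min\{\lambda-\ln(1+\lambda),\ \xi^2r/12\}.\tag{7}$$
Put $\xi=1$, and use $\ln(2y)\le y$ and $\lambda-\ln(1+\lambda)\ge\lambda/5$. This gives $y\ge\min\{\lambda,r\}/36$. Since $(k+1)\nu\le2r$, we conclude that $\ell\ge\Lambda/72$.

If $\lambda\to\infty$ and $\lambda/r\to0$, then (7) with arbitrarily small fixed $\xi$ gives $y\ge(1-o(1))\lambda$.

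Finally, suppose $\lambda/r\to\infty$. We may assume $\ell\le k+1$, so that $K\le r$. Take $z=e^{-\lambda/(2k+2)}$. Then $n(1-z)\le\lambda$, and
$$\Pr[\mathrm{Bin}(n,1-z)<r]\le z^{k+1}\sum_{i<r}\frac{\lambda^i}{i!}\le e^{-\lambda/2}\Big(\frac{e\lambda}r\Big)^r .$$
The right side of (6) is therefore at most $e^{-(1/2-o(1))\lambda}$. Its left side is $e^{-\lambda\ell/(2k+2)}$, so $\ell\ge(1-o(1))(k+1)$. ∎

#### 2) Achievable Bound

Proposition 3(a) in Section IV gives linear schemes of cost at most $(1+C/\sqrt\lambda)\Lambda$. Together with Lemma 2, this proves the following.

**Theorem 1.** Over all schemes, linear or not,
$$\frac{\Lambda}{72}\le\ell^*\le\Big(1+\frac C{\sqrt\lambda}\Big)\Lambda,\qquad\Lambda=\min\Big\{k+1,\ \log_{n/k}\frac1\theta\Big\}.$$
Moreover, $\ell^*/\Lambda\to1$ whenever $\lambda\to\infty$ and $\lambda/r$ tends to $0$ or to $\infty$.

### C. Repair at the Secrecy Capacity

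#### 1) Lower Bound

We now apply Lemma 1 to a function that charges for leakage. Consider a linear scheme, and let $D$ be its space of parity checks, which has dimension $rt$. For a subspace $V\subseteq D$, let $d_j(V)$ be the dimension of its projection on node $j$, and let $b(V)=\sum_jd_j(V)$.

A check that vanishes on $r$ nodes is zero, because the other $k$ nodes are independent. Hence
$$\dim V\le\sum_{j\in R}d_j(V)\qquad\text{for every set $R$ of $r$ nodes}.\tag{8}$$
Averaging over $R$ gives $\dim V\le(r/n)b(V)$. For $\gamma\ge0$, define
$$f_\gamma(V)=\dim V-\gamma\,b(V),\qquad\psi_\gamma(Z)=\max\{f_\gamma(V):V\subseteq D\text{ supported in }Z\}.$$

**Lemma 3.**

(a) The function $\psi_\gamma$ is admissible.

(b) Let $W\subseteq D$ be supported in $S$, and let $Q\subseteq S$. Then some subspace $W'\subseteq W$ vanishing on $Q$ satisfies $\sum_{x\in Q}\partial_x(S)\ge f_\gamma(W)-f_\gamma(W')$.

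(c) Suppose the secrecy overhead is at most $\delta$. For each $P\in\mathcal G_t$ there is a subspace $W\subseteq D$, supported in $S(P)$, that projects bijectively onto the coordinates in $P$ and satisfies
$$b(W)\le(1+\delta)\frac nr|P|+o(t).$$

*Proof.* Dimension is modular and each $d_j$ is submodular on subspaces. Thus
$$f_\gamma(V+W)+f_\gamma(V\cap W)\ge f_\gamma(V)+f_\gamma(W).\tag{9}$$
Applying (9) to maximizers shows that $\psi_\gamma$ is supermodular. It is nondecreasing and vanishes on the empty set. Requiring $V$ to vanish on one more packet lowers its dimension by at most one and does not raise $b(V)$. This proves (a).

For (b), let $V$ attain $\psi_\gamma(S\setminus Q)$ and put $W'=V\cap W$. Supermodularity and (9) give
$$\sum_{x\in Q}\partial_x(S)\ge\psi_\gamma(S)-\psi_\gamma(S\setminus Q)\ge f_\gamma(V+W)-f_\gamma(V)\ge f_\gamma(W)-f_\gamma(W').$$

For (c), each broadcast symbol is a linear form in its sender's read packets, plus a combination of earlier symbols. So these local forms span the same space of functions on the code as the transcript does. Choose a basis among them, and let $B_j$ be the span of the basis forms belonging to node $j$. Then $\sum_j\dim B_j=H(Y_P)$.

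The decoding rule for a lost $\mathbb F$-symbol at node $i$ is a parity check supported in $S(P)$. Its restriction to $P$ is the corresponding unit vector, and its block at each node $j\ne i$ lies in $B_j$. Let $W$ be the span of these checks. Then $d_j(W)\le\dim B_j+|P_j|$, so $b(W)\le H(Y_P)+|P|$. Now use (1). ∎

**Lemma 4.** A linear scheme with secrecy overhead zero and access cost at most $\ell$ satisfies
$$\frac\ell n+\beta\ln\frac e\beta\ge1.\tag{10}$$

*Proof.* Take $\gamma=(r-1)/(n-1)$ and $\tau_0=1-\gamma$. Averaging (8) over the sets $R$ that contain $j$ gives
$$f_\gamma(V)\le\tau_0\,d_j(V)\qquad\text{for all $V$ and $j$}.\tag{11}$$
In particular, $\psi_\gamma(\Omega)\le\tau_0t$.

Let $W$ be as in Lemma 3(c). Since $1-\gamma n/r=\tau_0/r$, we have $f_\gamma(W)\ge\tau_0|P|/r-o(t)$. By (11), every $d_j(W)$ is at least $|P|/r-o(t)$. Their sum is at most $n|P|/r+o(t)$, so each equals $|P|/r+o(t)$. Therefore
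$$f_\gamma(W)\ge\tau_0d_j(W)-o(t)\qquad\text{for every }j.$$

Let $Q\subseteq P_j$. Since $W$ projects onto the coordinates in $Q$, every $W'\subseteq W$ vanishing on $Q$ has $d_j(W')\le d_j(W)-|Q|$. Lemma 3(b) and (11) now give
$$\sum_{x\in Q}\partial_x(S(P))\ge\tau_0|Q|-o(t).$$
Fix $0<\tau<\tau_0$, and let $Q$ consist of the positions in $P_j$ whose marginal is below $\tau$. Then $|Q|=o(t)$.

Lemma 1 therefore applies with $\kappa=z=1$ and $\Phi=\tau_0$. It gives $1\le\beta\ln(e/\beta)+\ell\tau_0/(\tau n)$. Let $\tau\to\tau_0$. ∎

#### 2) Achievable Bound

Proposition 1 in Section IV gives $\ell_0^*\le\min\{1/p,\ n(1+16\sqrt{np})\}$.

**Theorem 2.** For linear schemes that attain the strong secrecy capacity,
$$\tfrac14\min\{n,1/p\}\le\ell_0^*\le17\min\{n,1/p\}.$$
Moreover, $\ell_0^*/\min\{n,1/p\}\to1$ whenever $np\to0$ or $np\to\infty$.

*Proof.* The upper bounds follow from Proposition 1. The function $\beta\ln(e/\beta)$ increases strictly from $0$ to $1$ on $(0,1]$. If $\beta\le1/4$, it is below $0.6$, and (10) gives $\ell\ge0.4n$. Otherwise $\ell\ge1/(4p)$.

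If $np\to0$ and $\ell\le n$, then $\beta\to0$, and (10) gives $\ell/n\to1$. If $np\to\infty$, then $\ell/n\le1/(np)\to0$, and (10) gives $\beta\to1$. ∎

For $n=2k$ and $p=1/k$, inequality (10) reads $\beta/2+\beta\ln(e/\beta)\ge1$. This forces $\beta>0.4$, as stated in the introduction.

### D. Repair Near the Secrecy Capacity

#### 1) Lower Bound

**Lemma 5.** There is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $\theta\le\delta^{10}$,
$$\ell^*_\delta\ge\frac1{400}\min\Big\{n,\frac{n\lambda}{r\delta}\Big\}.$$

*Proof.* Take $\delta_0\le1/64$. Put $\gamma=(1-4\delta)r/n$ and $\gamma'=(1-2\delta)r/n$. We check the conditions of Lemma 1 for $\psi_\gamma$.

Let $W$ be as in Lemma 3(c), and let $W^*$ maximize $f_{\gamma'}$ among its subspaces. For large $t$,
$$\delta|P|\le f_{\gamma'}(W)\le f_{\gamma'}(W^*)\le2\delta\dim W^*.$$
So $\dim W^*\ge|P|/2$. Since $W^*$ projects injectively into the coordinates in $P$, its projection on packet $x$ has dimension at least $1/4$ for at least a third of the positions $x\in P$.

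Take such an $x$, and let $W'\subseteq W^*$ vanish on it. Then $\Delta=\dim W^*-\dim W'\ge1/4$. The choice of $W^*$ gives $b(W^*)-b(W')\le\Delta/\gamma'$. By Lemma 3(b),
$$\partial_x(S(P))\ge\tfrac14(1-\gamma/\gamma')\ge\delta/2 .$$
Condition 1 thus holds with $\kappa=1/3$ and $\tau=\delta/2$.

For condition 2, note that $f_\gamma(V)\le4\delta\dim V\le4\delta rt$. Suppose that $V\ne0$ vanishes on $i$ nodes. Then $i<r$, and averaging (8) over the sets containing those nodes gives
$$\dim V\le\frac{r-i}{n-i}\,b(V)\le\Big(\frac rn-\frac i{2n}\Big)b(V).$$
Hence $f_\gamma(V)\le0$ when $i\ge8\delta r$, and we may take $\Phi=4\delta r\Pr[\mathrm{Bin}(n,1-z)<8\delta r]$. With $u=\frac4{27}z^{3\ell}$, Lemma 1 gives
$$u\le\beta\ln\frac e\beta+\frac{2\beta}\delta\ln\frac1u+24K\Pr[\mathrm{Bin}(n,1-z)<8\delta r].\tag{12}$$

Suppose that $\ell$ is below the claimed bound. Then $n>400$ and $400K<\min\{r,\lambda/\delta\}$. Set
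$$\mu=32\delta r+4\ln(400K)\le n/2,\qquad z=1-\mu/n\ge e^{-2\mu/n}.$$
Then $u\ge\frac4{27}e^{-6\ell\mu/n}\ge\frac4{27}e^{-\mu/4}$. For $B=\mathrm{Bin}(n,\mu/n)$, Markov's inequality applied to $2^{-B}$ gives $\Pr[B<8\delta r]\le e^{8\delta r-\mu/2}$. The last term of (12) is therefore at most $0.06e^{-\mu/4}<u/2$.

We have $1/\delta\le e^{\lambda/10}$, and $\lambda\ge10\ln(1/\delta_0)$ is large when $\delta_0$ is small. Consequently,
$$6\ell\mu/n\le192\delta K+0.06\ln(\lambda/\delta)\le\lambda/2,$$
so $u\ge\frac4{27}e^{-\lambda/2}$. Also, $\theta\le\beta\le\lambda e^{-0.9\lambda}$. The first two terms of (12) thus total at most $C\lambda^2e^{-0.8\lambda}<u/2$. This contradicts (12). ∎

#### 2) Achievable Bound

Combining Lemma 5 with Proposition 3(b) gives the last theorem.

**Theorem 3.** There are absolute constants $\delta_0,C>0$ such that, for linear schemes with $0<\delta\le\delta_0$ and $\theta\le\delta^{10}$,
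$$\frac1{400}\min\Big\{n,\frac{n\ln(1/\theta)}{r\delta}\Big\}\le\ell^*_\delta\le C\min\Big\{n,\frac{n\ln(1/\theta)}{r\delta^2}\Big\}.$$

## IV. Secure Caching Codes for Exact Repair

### A. Common Ingredients

Each packet is one element of a prime field of size $q\ge t^2$. We use four standard tools.

*Free coefficients.* Coefficients called free are drawn independently and uniformly. For a given pattern, we need a bounded number of determinants of degree $O(t)$ to be nonzero. By the Schwartz–Zippel lemma, it suffices to exhibit one nonzero specialization of each. The construction then succeeds with probability $1-o(1)$ over the code and the pattern together. By averaging, some MDS code succeeds on a set of patterns of probability $1-o(1)$. All counts below are sums of independent bounded terms, so they lie within $o(t)$ of their means with probability $1-o(1)$.

*Secrecy.* Suppose that each repair broadcasts at most $w\le kt$ linear symbols. Let $U$ consist of $kt-w$ random linear forms in $X$. For each fixed $P$, the file $U$ is uniform and independent of $Y_P$ with probability at least $1-1/(q-1)$. So one choice of $U$ works on a set of patterns of probability $1-o(1)$. It therefore suffices to bound the number of broadcast packets.

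*Spare rows.* Suppose that each packet picks two of $L=\Theta(t)$ spare rows independently and uniformly, where $L\le nt$. Let $Q$ be a set of at most $L/3$ packets that is independent of the picks. Its picks form a subcritical random multigraph, which has at most one cycle per component with probability $1-o(1)$ [17], [20]. The packets of $Q$ can then be assigned distinct rows among their picks. Any other packet picks a row picked by $Q$ with probability at most $4|Q|/L$. Hence the number of packets that picked an assigned row is at most
$$5|Q|nt/L+o(t).\tag{13}$$

*Bins.* Suppose there are at most $sw$ lost packets, with at most $w$ at any node. Sort them by node and deal them cyclically into $w$ bins. Each bin then holds at most $s$ packets, all from different nodes.

### B. Codes at the Secrecy Capacity

**Proposition 1.** Put $\varepsilon=np$. Then $\ell_0^*\le\min\{1/p,\ n(1+16\sqrt\varepsilon)\}$. Without secrecy, there is a linear scheme of cost at most $(k+1)(1+30\sqrt\varepsilon)$.

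*Proof.* Choose $g_1,\dots,g_n\in\mathbb F_q^r$, any $r$ of which are independent. Let $X_j\in\mathbb F_q^t$ be the content of node $j$. For invertible $t\times t$ matrices $T_j$, the equations
$$\sum_{j=1}^ng_j\,(T_jX_j)_a=0,\qquad a\in[t],\tag{14}$$
define an MDS array code.

*Construction.* Assume first that $\varepsilon\le1/4$, and let $L=\lfloor\sqrt\varepsilon\,t\rfloor$. Partition $[t]$ into cells: $L$ pairs and $t-2L$ singletons. Each $T_j$ has one row for each cell, with free entries in the columns of that cell. It also has $L$ spare rows. Spare row $a$ has free entries in the columns of the $a$-th pair and in the columns of those packets of node $j$ that picked $a$. All other entries are zero. The determinant of $T_j$ is a nonzero polynomial, since $T_j$ specializes to a permutation matrix.

*Access.* Let $Q$ be the set of lost packets that share their cell with another lost packet, at any node. Then $|Q|\le2\varepsilon^2t+o(t)\le L/3$. Assign $Q$ to spare rows, and assign every other lost packet to the row of its cell. This gives an injection $x\mapsto a(x)$ such that entry $(a(x),x)$ is free in the matrix of the node holding $x$.

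Every node accesses the supports of all assigned rows. The cell rows cost at most $n(1+2\sqrt\varepsilon)\varepsilon t+o(t)$ accesses. By (13), the spare rows cost at most
$$2n|Q|+5|Q|nt/L+o(t)\le14n\varepsilon^{3/2}t+o(t).$$
Since $pnt=\varepsilon t$, the access cost is at most $n(1+16\sqrt\varepsilon)$.

*Repair.* Deal $P$ into $w=\lceil|P|/r\rceil$ bins of size at most $r$. This is possible because $|P_j|\le w$ for large $t$. Define $y_j\in\mathbb F_q^w$ by letting its $i$-th entry be the sum of $(T_jX_j)_a$ over the rows $a$ assigned to packets in bin $i$. By (14), $\sum_jg_j\otimes y_j=0$.

The vector $y_j$ equals $E_jX_{P_j}$ plus a vector that node $j$ can compute, where $E_j$ is a known $w\times|P_j|$ matrix. Consider the map
$$(v_1,\dots,v_n)\longmapsto\sum_jg_j\otimes E_jv_j.\tag{15}$$
Specialize the entries $(a(x),x)$ to one and all other free entries to zero. The column of a packet from node $j$ in bin $i$ becomes $g_j\otimes e_i$, where $e_i$ is the $i$-th unit vector. These columns are independent. So we may assume that (15) is injective, and in particular that each $E_j$ has full column rank.

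Node $j$ broadcasts $y_j$ modulo the column space of $E_j$, using $w-|P_j|$ symbols. Injectivity of (15) then determines every $y_j$, and node $j$ solves for $X_{P_j}$. The total broadcast is $nw-|P|=\Gamma+o(t)$, so the secrecy overhead is zero.

*Repair without secrecy.* For each lost $x$, take a combination of the equations (14) in row $a(x)$ that involves exactly $k+1$ nodes, including the node of $x$. Read and broadcast the surviving packets in these checks. Under the same specialization, the resulting system for $X_P$ is diagonal and nonsingular. The cost is at most
$$(k+1)(1+2\sqrt\varepsilon)+14n\sqrt\varepsilon\le(k+1)(1+30\sqrt\varepsilon).$$

*The bound $1/p$.* For any $\varepsilon$, make all entries of $T_j$ free and access everything. Assign row $i$ to all packets of bin $i$, which is possible since $w=\theta t+o(t)\le t$. The repair through (15) is unchanged, so $\ell_0^*\le1/p$. For $\varepsilon>1/4$ we have $1/p<4n$, which implies the other two bounds. ∎

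### C. Codes with Short Stripes

Short parity checks make repair cheap, but a check that avoids $r$ nodes violates the MDS property. We therefore extend every short check over a small common set of packets, which is read only once per repair.

**Proposition 2.** Let $\theta\le1/4$, and let $s\ge1$ and $N$ be integers with $sn/r\le N\le n$. For a fixed $r$-set $R$ and a uniform $N$-set $J$ of nodes, put
$$\pi=\Pr[|J\cap R|<s],\qquad\omega=\Pr[\mathrm{Bin}(N-1,p)\ge s].$$
Suppose that $\alpha>0$ satisfies $\alpha\theta\le1/2$, $\pi\le\alpha\theta/4$ and $\omega<\alpha/12$. Put
$$\sigma=\frac nr\Big(\alpha+\frac{20\omega}{\alpha\theta}\Big).$$
Then there is a linear scheme with access cost at most $N+\sigma$ that broadcasts at most
$$\big(N/s-1+N^2p+\sigma\big)pnt+o(t)\tag{16}$$
packets.

*Proof.* *Construction.* Reserve $t_0$ packets of each node as the *core*, where $4\mid t_0$ and $t_0/t$ tends to $\alpha\theta$ from above. Partition the other packets into *stripes*. A stripe has one packet on each node of an $N$-set $J$, and every $N$-set is used equally often. This is possible along an infinite sequence of values of $t$.

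Let $g_1,\dots,g_n$ now be the columns of an $s\times n$ Vandermonde matrix. The code has four kinds of parity checks:

- Each stripe has $s$ local checks, with coefficient vector $g_j$ on its packet at node $j$ and free coefficients on the whole core.
- There are $rt_0/2$ core checks, with free coefficients on the core only.
- There are $L=rt_0/4$ spare checks, with free coefficients on the core and on the stripe packets that picked them.
- Global checks, with all coefficients free, bring the total to $rt$.

*The MDS property.* Fix an $r$-set $R$. For a stripe on $J$, let $i=\min\{s,|J\cap R|\}$, and match its first $i$ local checks to $i$ of its packets in $R$. The number of unmatched local checks is at most
$$(nt/N)s\pi\le r\pi t\le rt_0/4 .$$
Match these, the core checks and the spare checks to distinct core packets in $R$, of which there are $rt_0$. In particular, the first three kinds of checks number at most $rt$. Match the global checks to the remaining packets in $R$.

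Set the free coefficients to one at matched positions and to zero elsewhere. In the square submatrix on $R$, expand the determinant along the global, core and spare rows, and then along the remaining core columns. What remains is block diagonal with square Vandermonde blocks. So the determinant is nonzero, as the MDS property requires.

*Repair.* There are three stages.

First, read and broadcast the surviving core. It has $\theta rt_0+o(t)<rt_0/2$ losses, so the core checks restore it at every node. This stage costs at most $nt_0=\alpha(n/r)pnt+o(t)$ accesses and broadcasts.

Second, access every stripe with between one and $s$ losses, at a cost of at most $N$ per lost packet. For each $J$, let $c_J$ be the number of stripes on $J$ with exactly one loss. Each node of $J$ has $c_J/N+o(t)$ of these losses, and $N>s$. So we can deal them into $\lceil c_J/s\rceil$ bins of size at most $s$.

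For each bin, every node of $J$ without a loss in that bin broadcasts the sum of its packets in the bin's stripes. The summed local checks determine the at most $s$ missing sums. Each sick node then subtracts its surviving packets. This takes $(N/s-1)c_J+O(N)$ broadcasts.

For stripes with between two and $s$ losses, broadcast all survivors and use the local checks. At most $Np\cdot pnt+o(t)$ lost packets lie in such stripes, which accounts for the term $N^2p$ in (16).

Third, let $Q$ be the set of losses in stripes with more than $s$ losses. Then $|Q|\le\omega\theta rt+o(t)\le L/3$. Assign $Q$ to distinct spare checks. Every other stripe packet in these checks has survived or has already been repaired, and its node broadcasts it. The resulting system for $X_Q$ specializes to the identity, so we may assume it is nonsingular. By (13), this stage costs at most
$$\frac{20\omega}{\alpha\theta}\cdot\frac nr\cdot pnt+o(t)$$
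accesses and broadcasts. Adding the three stages proves the proposition. ∎

### D. Choice of Parameters

**Proposition 3.**

(a) There is a linear scheme with access cost at most $(1+C/\sqrt\lambda)\Lambda$.

(b) If $\delta>0$ is below a sufficiently small absolute constant and $\theta\le\delta^{10}$, then $\ell^*_\delta\le C\min\{n,n\lambda/(r\delta^2)\}$.

*Proof.* (a) We have $\Lambda\ge(n/r)\min\{1,\lambda/2\}$. So for bounded $\lambda$, the cost $1/p=e^\lambda n/r$ from Proposition 1 suffices. Assume now that $\lambda$ is large.

If $\lambda/\nu>k+1$, then $r<2\lambda$, so $np<2\lambda e^{-\lambda}$. Proposition 1 then gives the claim.

Otherwise, apply Proposition 2 with $s=1$, $N=\lceil\lambda/\nu\rceil$ and $\alpha=\sqrt\lambda$. Here $n/r\le N\le n$, and
$$\pi\le(k/n)^N\le\theta,\qquad\omega\le Np\le(\lambda+1)\theta .$$
All conditions hold for large $\lambda$, and $\sigma\le C\sqrt\lambda\,n/r$. Since $n/r\le2/\nu$, the claim follows.

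(b) Take
$$s=\lceil80\lambda/\delta^2\rceil,\qquad N=\lceil(1+\delta/4)sn/r\rceil,\qquad\alpha=\delta/16 .$$
If $N>n$, then $n\le Cn\lambda/(r\delta^2)$, and the bound $\ell_0^*\le17n$ from Proposition 1 suffices.

Otherwise, (2) gives $\pi\le e^{-\delta^2s/40}\le\theta^2$. Since $\delta\ge\theta^{1/10}$, we have $s\le81\lambda\theta^{-1/5}$. For small enough $\delta$, and hence small $\theta$, it follows that
$$Np\le2s\theta\le\theta^{3/4},\qquad\omega\le(Np)^s\le\theta^2,\qquad N^2p\le4s^2\theta\,\frac nr\le\frac{\delta n}{16r}.$$
The conditions of Proposition 2 hold, and $\sigma\le\delta n/(8r)$. Also $1/s\le\delta n/(16r)$. The coefficient in (16) is therefore at most
$$\frac kr+\Big(\frac14+\frac1{16}+\frac1{16}+\frac18\Big)\frac{\delta n}r\le(1+\delta)\frac kr,$$
where we used $n\le2k$. So the secrecy overhead is at most $\delta$. The access cost is at most $N+\sigma\le2N\le C\min\{n,n\lambda/(r\delta^2)\}$. ∎

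## V. Conclusion

For MDS codes of rate at least $1/2$, independent losses with $\theta\le1/2$, and whole-packet reads, we determined the access cost of exact partial repair up to a constant factor. We did the same for linear schemes at the strong secrecy capacity. In this setting, linear schemes cannot combine optimal secrecy with the low access cost that [1] obtained for aligned losses. For rare losses, a fixed percentage of additional leakage restores the order of the unconstrained optimum.

Several questions remain open. We have not determined the exact constant in Theorem 1 when $\ln(1/\theta)$ is comparable to $r$, or in Theorem 2 when $np$ is of order one. The bounds in Theorem 3 differ by up to a factor of order $1/\delta$. The lower bounds involving secrecy are proved only for linear schemes. Finally, our codes use random coefficients, and explicit versions would be useful.
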